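# THE APPROXIMATION THRESHOLD OF A MODIFIED CONSUMER PROBLEM WITH PACKING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consumer problem of Muu and Quy when prices and quantities range over boxes with lower corner zero, cut by $q$ and $r$ inequalities with nonnegative coefficients. We give an explicit function $\rho_{q,r}$ and a deterministic polynomial algorithm that approximates the largest revenue within a factor $(1+o(1))\rho_{q,r}$. For $q=r$ this factor is $(6.1765\ldots+o(1))\ln r$, whereas the previous guarantee had order $(\ln r/\ln\ln r)^2$. For a feasible problem with nonnegative concave utility, one further convex program yields any prescribed share $u$ of the optimal utility together with the share $(1-o(1))(1-u)/\rho_{q,r}$ of the required revenue. The factor and the whole trade-off are optimal, including the leading constant, unless P = NP, both for $q=1$ and for $r^c\le q\le r$ with fixed $c>0$. For the remaining $q\le r$ they are optimal unless NP has quasi-polynomial algorithms.

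**Keywords.** Affine policy; Approximation threshold; Bilinear constraint; Consumer problem; Packing polytope.

## 1. Introduction and the problem setting

In the classical theory of consumption, prices are given and the consumer maximizes a concave utility under a budget. This is a convex program. Muu and Quy [10] brought the producers into the model: prices become unknowns, production is limited by resources, and sales must earn a prescribed revenue. With a quantity vector $y\in\mathbb R^n$ and a price vector $p\in\mathbb R^n$, the problem reads

$$U^*:=\max_{p,y}U(y)\quad\text{s.t.}\quad p\in P,\quad y\in Y,\quad L\le\langle p,y\rangle\le M, \tag{CP}$$

where $0<L\le M$. Their model also has goods with fixed prices, which we treat in Remark 2.5. They proposed one branch-and-bound algorithm for a box $P$ and another for a simplex $P$. No complexity bounds were given, and the reported running times grow quickly with the number of unknown prices. This raises the question of what can be guaranteed to the two parties in polynomial time when that number is large.

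We answer it for constraints of packing type. Throughout,

$$P=\{p:0\le p\le\bar p,\ Ap\le\mathbf 1\},\qquad Y=\{y:0\le y\le\bar y,\ By\le\mathbf 1\}. \tag{1.1}$$

The data are rational, $\bar p,\bar y>0$, and $A,B$ are nonnegative matrices with $q\ge1$ and $r\ge1$ rows. The rows of $B$ describe resources, and those of $A$ cap the prices of baskets of goods. The utility $U$ is continuous, concave and nonnegative on $Y$. Since prices may be scaled down, (CP) is feasible exactly when $L$ is at most

$$R^*:=\max\{\langle p,y\rangle:p\in P,\ y\in Y\}. \tag{RP}$$

If $P$ is a box or a simplex, (RP) reduces to at most $n$ linear programs. The case $q=1$ is the intersection of a box with a simplex, and it is already hard.

Problem (RP) is known as the packing disjoint bilinear program. To our knowledge, the best approximation factor for it is

$$O\Big(\frac{\ln q}{\ln\ln q}\cdot\frac{\ln r}{\ln\ln r}\Big), \tag{1.2}$$

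due to El Housni, Foussoul and Goyal [3]. The best lower bound we know has order $\ln r/\ln\ln r$. It comes from the work of Feige, Jain, Mahdian and Mirrokni [6] on max-min fractional set cover, and uses an assumption stronger than P ≠ NP. A logarithmic factor is known for the different problem of maximizing a quadratic form over concentric ellipsoids [11].

The exact threshold is described by

$$\rho(a,b):=\min_{x,z>0}\frac{\big(\sqrt{a(e^z-1)}+\sqrt{b(e^x-1)}\big)^2}{xz},\qquad \rho_{q,r}:=\rho(3+\ln q,\,3+\ln r). \tag{1.3}$$

In particular,

$$\rho_{1,r}\sim\frac{\ln r}{\ln\ln r},\qquad \rho_{r,r}\sim\kappa\ln r,\qquad \kappa:=4\min_{x>0}\frac{e^x-1}{x^2}=6.1765\ldots$$

Suppose that (CP) is feasible, and that we ask for $p\in P$ and $y\in Y$ with

$$U(y)\ge uU^*,\qquad vL/\rho_{q,r}\le\langle p,y\rangle\le M, \tag{1.4}$$

where $u,v\ge0$ are constants and $r$ is large. Section 2 shows that polynomial time and one convex program suffice when $u+v<1$. Section 3 shows that the task is NP-hard when $u+v>1$, provided that $q=1$ or $r^c\le q\le r$. For the other $q\le r$, hardness holds under quasi-polynomial reductions. Section 4 gives consequences for convex quadratic maximization and for two-stage robust optimization.

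## 2. An oversampling algorithm

We first collect some properties of $\rho$. By definition it is nondecreasing in each argument and positively homogeneous of degree one. Put

$$g(x):=xe^x-e^x+1 .$$

This function increases from $0$ to $\infty$ on $[0,\infty)$, and $g(x)>e^x$ for $x\ge2$.

**Lemma 2.1.** *Let $a,b>0$.*

*(i) The minimum in (1.3) is attained, and $\kappa\sqrt{ab}\le\rho(a,b)\le\kappa\max\{a,b\}$. Moreover, $\rho(a,b)\sim b/\ln(b/a)$ as $b/a\to\infty$.*

*(ii) One has*

$$\rho(a,b)=\min_{x,z,\lambda>0}\ \frac1\lambda\cdot\frac{a+\lambda(e^x-1)}{x}\cdot\frac{b+\lambda(e^z-1)}{z}. \tag{2.1}$$

*If $a,b\ge3$, every minimizer has $\lambda>1/3$.*

*(iii) For all finite families of numbers $x_\sigma,z_\sigma\ge0$,*

$$\rho(a,b)\sum_\sigma x_\sigma z_\sigma\le\Big(a+\sum_\sigma(e^{x_\sigma}-1)\Big)\Big(b+\sum_\sigma(e^{z_\sigma}-1)\Big).$$

*Proof.* (i) Let $\psi(x)=(e^x-1)/x^2$. This function exceeds $1$, tends to infinity at $0$ and at $\infty$, and increases on $[2,\infty)$. The quotient in (1.3) is at least $4\sqrt{ab\,\psi(x)\psi(z)}$. This gives attainment and the lower bound. Taking $x=z$ gives the upper bound.

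Now let $\ell=\ln(b/a)\to\infty$. The choice $x=1/\ell$, $z=\ell-\sqrt\ell$ gives the value $(1+o(1))b/\ell$. If $z\le\ell$, the quotient is at least $b/z\ge b/\ell$. If $z\ge\ell\ge2$, it is at least $4\sqrt{ab\,\psi(\ell)}=4\sqrt{b(b-a)}/\ell\ge b/\ell$.

(ii) For fixed $x,z$, the best $\lambda$ satisfies $ab=\lambda^2(e^x-1)(e^z-1)$, and substituting it gives (1.3). Stationarity in $x$ and $z$ gives $a=\lambda g(x)$ and $b=\lambda g(z)$. Thus $g(x)g(z)=(e^x-1)(e^z-1)$, so one of $x,z$ is below $2$. Hence $3\le\lambda g(2)<9\lambda$.

(iii) Write $X=\sum(e^{x_\sigma}-1)$ and $Z=\sum(e^{z_\sigma}-1)$. By (1.3),

$$\sqrt{\rho(a,b)x_\sigma z_\sigma}\le\sqrt{a(e^{z_\sigma}-1)}+\sqrt{b(e^{x_\sigma}-1)}.$$

The Euclidean triangle inequality and the Cauchy–Schwarz inequality now give

$$\Big(\rho(a,b)\sum x_\sigma z_\sigma\Big)^{1/2}\le\sqrt{aZ}+\sqrt{Xb}\le\sqrt{(a+X)(Z+b)}.\qquad\square$$

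Part (ii) will govern the algorithm, and part (iii) the hardness proof. From now on,

$$a=3+\ln q,\qquad b=3+\ln r,\qquad\rho=\rho_{q,r},\qquad \alpha:=\frac{\rho+1}{1-\sqrt{6/\rho}} .$$

By Lemma 2.1(i), $\rho>18$, and $\alpha=(1+o(1))\rho$ as $q+r\to\infty$.

**Choice of parameters.** Take rational $x,z>0$, $\lambda\ge1/3$ and $c_1,c_2$ such that

$$c_1\ge\frac{a+\lambda(e^x-1)}x,\qquad c_2\ge\frac{b+\lambda(e^z-1)}z,\qquad\frac{c_1c_2}\lambda\le\rho+1. \tag{2.2}$$

We have $c_1\ge\lambda+a/x+\lambda x/2\ge\lambda+\sqrt{2a\lambda}$, and likewise for $c_2$. Therefore

$$\lambda+1\le c_1,c_2\le\rho+1. \tag{2.3}$$

The same estimate shows that a minimizer of (2.1) has $\lambda\le\rho$ and $3/\rho\le x,z\le6\rho$. Suitable parameters can thus be found on a grid of $\rho^{O(1)}$ points.

**Bounding by a linear program.** Let $\hat p_j=\max_Pp_j$ and $\hat y_j=\max_Yy_j$, and take these numbers as units of measurement. Then $P$ and $Y$ have the form (1.1) with $\bar p=\bar y=\mathbf 1$, and both contain every unit vector $e_j$. In particular, the entries of $A$ and $B$ lie in $[0,1]$. The revenue becomes $\sum_jw_jp_jy_j$ with $w_j=\hat p_j\hat y_j$. Since the vector $(p_jy_j)_j$ belongs to $P\cap Y$,

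$$R^*\le\beta:=\max\{\langle w,\omega\rangle:\omega\in P\cap Y\}. \tag{2.4}$$

This bound, and the idea of obtaining both $p$ and $y$ from one random rounding of $\omega$, are due to [3]. We round $\lambda\omega$ instead of $\omega$. The larger sample has smaller relative fluctuations, which removes the product of logarithms in (1.2). The derandomization is the usual one by conditional expectations [13].

**Lemma 2.2.** *In the above units, let $w\ge0$ be any rational vector and define $\beta$ as in (2.4). If $\max_jw_j<\beta/\rho$, one can compute in polynomial time an integer vector $\xi\ge0$ such that*

$$\xi/c_1\in P,\qquad\xi/c_2\in Y,\qquad\langle w,\xi\rangle\ge c_1c_2\beta/\alpha .$$

*Proof.* Let $\omega$ be optimal in (2.4). Round each $\lambda\omega_j$ independently to an adjacent integer $\xi_j$ with mean $\lambda\omega_j$. Then $\xi_j\le\min\{c_1,c_2\}$ by (2.3). Each $\xi_j$ is a sum of independent $0$–$1$ variables, so

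$$\mathbb Ee^{x(A\xi)_i}\le\exp\Big(\lambda\sum_j\omega_j(e^{xA_{ij}}-1)\Big)\le e^{\lambda(e^x-1)} .$$

Here we used $e^{xA_{ij}}-1\le A_{ij}(e^x-1)$. The analogous bound holds for $B$. Also $\operatorname{Var}\langle w,\xi\rangle\le\lambda\sum_jw_j^2\omega_j\le\lambda\beta^2/\rho$. By (2.2), the function

$$\Psi(\xi)=\sum_{i=1}^qe^{x((A\xi)_i-c_1)}+\sum_{i=1}^re^{z((B\xi)_i-c_2)}+\frac{\rho\,(\langle w,\xi\rangle-\lambda\beta)^2}{6\lambda^2\beta^2}$$

has expectation at most $2e^{-3}+1/(6\lambda)<0.6$.

Its conditional expectations, given some of the coordinates, are explicit sums of products and can be evaluated within $1/(10n)$ in polynomial time. Fix the coordinates one at a time, choosing the smaller computed value. This ends with $\Psi(\xi)<1$, so every term of $\Psi(\xi)$ is below $1$. Hence $A\xi\le c_1\mathbf 1$, $B\xi\le c_2\mathbf 1$ and

$$\langle w,\xi\rangle\ge(1-\sqrt{6/\rho})\lambda\beta\ge c_1c_2\beta/\alpha.\qquad\square$$

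**Algorithm 2.3.** *Initial step.* Choose a rational $u\in[0,1]$. Change units as above and solve (2.4).

*Step 1.* If $w_j\ge\beta/\rho$ for some $j$, set $p^0=y^0=e_j$. Otherwise compute $\xi$ by Lemma 2.2, and set $p^0=\xi/c_1$ and $y^0=\xi/c_2$. Return to the original units.

*Step 2.* Find a maximizer $y^1$ of $U$ over $Y$, and set $y=uy^1+(1-u)y^0$.

*Step 3.* Set $p=p^0$ if $\langle p^0,y\rangle\le M$, and $p=Mp^0/\langle p^0,y\rangle$ otherwise.

**Theorem 2.4.** *Apart from the convex program in Step 2, Algorithm 2.3 runs in deterministic polynomial time.*

*(i) The pair $(p^0,y^0)$ belongs to $P\times Y$, and $\langle p^0,y^0\rangle\ge R^*/\alpha$.*

*(ii) If (CP) is feasible, then $(p,y)\in P\times Y$ and*

$$U(y)\ge uU^*,\qquad(1-u)L/\alpha\le\langle p,y\rangle\le M .$$

*Proof.* (i) The first choice in Step 1 earns $w_j\ge\beta/\alpha$. The second earns $\sum_jw_j\xi_j^2/(c_1c_2)$, which is at least $\beta/\alpha$ because $\xi_j^2\ge\xi_j$. Now use (2.4).

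(ii) Concavity and nonnegativity give $U(y)\ge uU(y^1)\ge uU^*$. Since $R^*\ge L$, we also have $\langle p^0,y\rangle\ge(1-u)L/\alpha$. Step 3 either keeps this revenue or lowers it to $M\ge L$. □

**Remark 2.5.** Goods with fixed positive prices, as in [10], cost one more resource row, which says that the expenditure on them is at most $M$. Up to Step 1, let each such price vary between zero and its fixed value. Then raise it to that value, and scale only the other prices in Step 3. Theorem 2.4(ii) then holds with $r+1$ in place of $r$.

## 3. A matching hardness bound

We recall the source of our reduction. An instance of *label cover* of size $N$ consists of a bipartite multigraph with sides $V,W$, at most $N$ edges and no isolated vertices, together with a map $\pi_e:\Sigma\to\Sigma$ for each edge. Here $\Sigma=[N]=\{1,\dots,N\}$. A labeling $\ell:V\cup W\to\Sigma$ satisfies an edge $e$ from $v\in V$ to $w\in W$ if $\pi_e(\ell(v))=\ell(w)$. The *value* is the largest fraction of edges satisfied by one labeling. Dinur and Steurer [2], building on Moshkovitz and Raz [9], proved the following.

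> For every constant $c>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $(\ln N)^{-c}$.

As in the hardness proofs for set cover [5, 8], we compare several neighbors of a vertex at once, using partitions of the label set. The additional work is to make the resulting inequalities force, up to a small loss, the same exponential moment bound that was used in Lemma 2.2.

For a vector $f$ and a set $S$, write $f(S)=\sum_{\sigma\in S}f_\sigma$. The first lemma is a converse of the Chernoff bound, proved by the standard change of measure.

**Lemma 3.1.** *Let $0<\varepsilon\le1/4$, let $t$ be large in terms of $\varepsilon$, and let $k\ge32\varepsilon^{-3}\ln t$. Let $f\in\mathbb R_+^\Sigma$, and let $S$ contain each element of $\Sigma$ independently with probability $1/t$. Suppose that*

$$\Pr[f(S)\ge(1+\varepsilon)/t]<e^{-k}. \tag{3.1}$$

*Then $\max_\sigma f_\sigma<2/t$, and there are $\theta>0$ and $E\subseteq\Sigma$ with $|E|\le k^2$ such that*

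$$(1-\varepsilon)tk+\sum_{\sigma\notin E}(e^{\theta f_\sigma}-1)\le\frac{1+\varepsilon}{1-\varepsilon}\,\theta .$$

*Proof.* The first assertion holds because $1/t\ge e^{-k}$. If $f$ has at most $k^2$ nonzero entries, let $E$ be its support and take $\theta$ large.

Otherwise let $f_*>0$ be the $(\lfloor k^2\rfloor+1)$-th largest entry. Put $E=\{\sigma:f_\sigma>f_*\}$ and $\bar f_\sigma=\min\{f_\sigma,f_*\}$. Choose $\theta$ so that $\sum_\sigma g(\theta\bar f_\sigma)=(1-\varepsilon)tk$, and set

$$\nu_\sigma=e^{\theta\bar f_\sigma}/t,\qquad\mu=\sum_\sigma\bar f_\sigma\nu_\sigma .$$

Then

$$(1-\varepsilon)tk+\sum_\sigma(e^{\theta\bar f_\sigma}-1)=\theta t\mu . \tag{3.2}$$

It therefore suffices to prove $(1-\varepsilon)\mu\le(1+\varepsilon)/t$.

More than $k^2$ entries of $\bar f$ equal $f_*$, so $g(\theta f_*)\le t/k$. Hence $e^{\theta f_*}\le\max\{e^2,t/k\}\le\varepsilon t$. This gives $\nu_\sigma\le\varepsilon$ and $\theta f_*\le\ln t$. By (3.2), $\theta\mu\ge k/2$, and so

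$$f_*\le2\mu(\ln t)/k\le\varepsilon^3\mu/16 .$$

Let $n_\sigma$ be independent Poisson variables, with means $1/t$ under a law $\mathbb P_0$ and means $\nu_\sigma$ under a law $\mathbb P_1$. The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is $t^{-1}\sum_\sigma g(\theta\bar f_\sigma)=(1-\varepsilon)k$.

Put $X=\sum_\sigma\bar f_\sigma\min\{n_\sigma,1\}$. Under $\mathbb P_1$, its mean is at least $(1-\varepsilon/2)\mu$ and its variance is at most $f_*\mu$. By Chebyshev's inequality, the event $F=\{X\ge(1-\varepsilon)\mu\}$ has $\mathbb P_1(F)\ge1-\varepsilon/4$. Relative entropy does not increase when only the indicator of $F$ is observed. Consequently,

$$(1-\varepsilon)k\ge\mathbb P_1(F)\ln\frac1{\mathbb P_0(F)}-\ln2,$$

which yields $\mathbb P_0(F)\ge e^{-k}$. Under $\mathbb P_0$, the variable $X$ is stochastically dominated by $f(S)$. Comparing with (3.1) gives $(1-\varepsilon)\mu<(1+\varepsilon)/t$. □

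To keep the reduction deterministic, we replace random partitions by a small explicit family. We use Nisan's generator [12]. For given $m$, $w$ and $\zeta$, it maps $O(\log m\cdot\log(mw/\zeta))$ bits to $m$ bits and is computable in time polynomial in these lengths. For every branching program of width $w$ that reads the $m$ bits once in order, replacing uniform bits by the output of the generator changes the law of the final state by at most $\zeta$ in total variation. The preliminary reduction modulo a small integer is a standard device from perfect hashing [7].

**Lemma 3.2.** *Fix $c>0$. Let $N$ be large, $K=\lceil(\ln N)^c\rceil$ and $t\le K$. One can construct, in time polynomial in $N$, a family $\mathcal H_t$ of at most $N$ maps $\Sigma\to[t]$ with the following property. For every $J\subseteq\Sigma$ with $|J|\le K$ there is a distribution on $\mathcal H_t$ such that, for all $\tau\in[t]$ and all $f,f'\in\{0,\dots,K\}^\Sigma$ supported in $J$, the law of*

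$$\big(f(h^{-1}(\tau)),\,f'(h^{-1}(\tau))\big)$$

*is within $1/K$, in total variation, of its law for a uniformly random map $h$.*

*Proof.* The product of the positive differences of elements of $J$ is below $N^{K^2}$, whereas $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$. So for some $d\le2K^2\lceil\log_2N\rceil$ the elements of $J$ are distinct modulo $d$.

For each $d$ in this range, consider a string of $d$ blocks of $\lceil\log_2(2K^3)\rceil$ bits. Let $h(\sigma)$ be the block with index $\sigma\bmod d$, reduced modulo $t$. If $d$ separates $J$ and the bits are uniform, then $h|_J$ is within $1/(2K)$ of uniform. The displayed pair of sums is computed by a read-once program of width $K^{O(1)}$. We may therefore draw the string from Nisan's generator with $\zeta=1/(2K)$.

Let $\mathcal H_t$ consist of the maps obtained from all $d$ and all seeds. Their number is $\exp(O((\ln\ln N)^2))\le N$. □

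**The tests.** Fix a label cover instance, an integer $D$ with $2\le D\le N$, and a prime $\varpi\in[N,2N]$. A *test* $T$ is specified by an edge and two residues $m,m'$ modulo $\varpi$. Let $w\in W$ be the end of this edge, and number the edges at $w$ by $0,\dots,d-1$. For $i\in[D]$, let $e_i$ be the edge with number

$$((m+im')\bmod\varpi)\bmod d .$$

Denote its end in $V$ by $v_i$ and its map by $\pi_i$. There are at most $4N^3$ tests. In a uniformly random test, conditionally on $w$, the edges $e_i$ are pairwise independent, and each takes every value with probability at most $2/d$.

**The market.** The goods are the pairs $(v,\ell)\in V\times\Sigma$. Let $\mu_v>0$ be the probability that $v_i=v$ for uniformly random $T$ and $i$. The revenue is

$$R(p,y)=\sum_{v,\ell}\mu_vp_{v\ell}y_{v\ell}=\mathbb E_{T,i}\sum_\ell p_{v_i\ell}\,y_{v_i\ell}. \tag{3.3}$$

Taking $\mu_vp_{v\ell}$ as the price turns (3.3) into the ordinary inner product and preserves the form (1.1). For a test $T$, define vectors $y^T_i\in\mathbb R^\Sigma$ and the utility by

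$$y^T_{i\sigma}=\sum_{\ell:\,\pi_i(\ell)=\sigma}y_{v_i\ell},\qquad U(y)=\min_T\sum_{\sigma\in\Sigma}\min_{i\in[D]}y^T_{i\sigma}. \tag{3.4}$$

This utility is concave, nondecreasing and piecewise linear.

For a nonempty family $\mathcal H$ of maps $\Sigma\to[t]$, let $Q(\mathcal H)$ be the set of $y\in[0,1]^{V\times\Sigma}$ such that

$$\sum_{\tau=1}^t\max_{i\in[D]}y_i^T(h^{-1}(\tau))\le1\qquad\text{for all tests }T\text{ and all }h\in\mathcal H. \tag{3.5}$$

Choosing one index $i$ for each $\tau$ writes (3.5) as at most $4N^3|\mathcal H|D^t$ linear inequalities with nonnegative coefficients. The constant choices give $\sum_\ell y_{v\ell}\le1$ for every $v$. In particular, $0\le U\le1$ on $Q(\mathcal H)$.

**Lemma 3.3.** *(i) If the label cover instance has value $1$, there is a $0$–$1$ vector $y^*$, with one nonzero entry for each $v$, that belongs to every $Q(\mathcal H)$ and has $U(y^*)=R(y^*,y^*)=1$.*

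*(ii) Suppose that the value is at most $\delta$. Let $s\ge1$ be an integer, let $y\in Q(\mathcal H)$, and let $p$ belong to*

$$P_1:=\Big\{p\in[0,1]^{V\times\Sigma}:\sum_{v,\ell}\mu_vp_{v\ell}\le1\Big\}.$$

*Put $\gamma=1-U(y)+1/s$. There are vectors $0\le\tilde p\le p$ and $0\le\tilde y\le y$, with entries in $s^{-2}\mathbb Z$, such that*

$$R(p,y)\le R(\tilde p,\tilde y)+3/s .$$

*Moreover, all tests but a fraction of at most $4D^2s^2\delta$ are good in the following sense. There are pairwise disjoint sets $J_1,\dots,J_D$ of size at most $s$ such that $J_i$ contains the supports of $\tilde p^T_i$ and $\tilde y^T_i$, and $\tilde y/\gamma$ satisfies the inequalities (3.5) belonging to $T$.*

*Proof.* (i) Take the indicator vector of a labeling that satisfies all edges. In each test, all the vectors $(y^*)^T_i$ equal one and the same unit vector.

(ii) Call $(v,\ell)$ heavy if $y_{v\ell}\ge1/s$. Each $v$ has at most $s$ heavy labels. On the heavy goods, round $p$ and $y$ down to multiples of $s^{-2}$. On the other goods, replace both by zero. The first operation loses at most $2/s$ of the revenue, and the second at most $1/s$ because $p\in P_1$. Let $J_i$ be the image under $\pi_i$ of the heavy labels of $v_i$.

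Consider the following random labeling. Each $v$ receives the label $\ell$ with probability $y_{v\ell}$, and no label with the remaining probability. Independently, each $w$ picks a uniformly random incident edge $e'$, draws a fresh label for its other end by the same rule, and applies $\pi_{e'}$. The expected fraction of satisfied edges is at most $\delta$. This fraction is what $\mathbb E_T\langle y_i^T,y_{i'}^T\rangle$ would be if $e_i,e_{i'}$ were independent and uniform at $w$. For $i\ne i'$, their actual joint probabilities are at most four times as large. Thus

$$O_T:=\sum_{i\ne i'}\langle y_i^T,y_{i'}^T\rangle\qquad\text{satisfies}\qquad\mathbb E\,O_T\le4D^2\delta .$$

By Markov's inequality, it remains to show that a test with $O_T<s^{-2}$ is good.

On $J_i$ we have $y^T_{i\sigma}\ge1/s$. Hence the sets $J_i$ are disjoint, and their union $J$ satisfies $\sum_{\sigma\in J}\min_iy^T_{i\sigma}\le sO_T\le1/s$. Each linear inequality belonging to $T$ has the form $\sum_\sigma y^T_{i(\sigma),\sigma}\le1$, and

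$$\sum_\sigma y^T_{i(\sigma),\sigma}\ge\sum_{\sigma\in J}\tilde y^T_{i(\sigma),\sigma}+\sum_{\sigma\notin J}\min_iy^T_{i\sigma}\ge\sum_\sigma\tilde y^T_{i(\sigma),\sigma}+U(y)-\frac1s .$$

Therefore $\tilde y/\gamma$ satisfies that inequality. □

**Theorem 3.4.** *Let $0<\eta<1$, and let $q(r)$ be an integer function with $1\le q(r)\le r$ that is computable in time polynomial in $r$. Consider sets (1.1) with $r$ resource rows and $q=q(r)$ price rows, and utilities given as minima of sums of minima of linear forms with nonnegative coefficients. Consider the problem of distinguishing the cases*

*(Y) some $(p,y)\in P\times Y$ has $U(y)=\langle p,y\rangle=1$;*

*(N) every $(p,y)\in P\times Y$ has $U(y)+\rho_{q,r}\langle p,y\rangle\le1+\eta$.*

*(i) If $q(r)\ge r^c$ for a constant $c>0$, or if $q(r)\equiv1$, this problem is NP-hard.*

*(ii) In general, it is NP-hard under deterministic quasi-polynomial reductions.*

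*Both statements remain true when $r$ is required to exceed any given constant.*

*Proof.* Fix a small rational $\varepsilon\in(0,1/4]$ and take a label cover instance of large size $N$. The constants in $O(\varepsilon)$ below are absolute, and $o(1)$ refers to $N\to\infty$. Choose

$$r=N^{\lceil6/(c\varepsilon)\rceil},\qquad r=N^{\lceil6/\varepsilon\rceil},\qquad\text{or}\qquad\log_2r=\lceil\log_2N\rceil^{\lceil2/\varepsilon\rceil}$$

in the two situations of (i) and in (ii), respectively. Then $r\ge N^{6/\varepsilon}$, and $b$ is bounded by a fixed power of $\ln N$. Moreover, either $q\ge N^{6/\varepsilon}$ or $a\le b^\varepsilon$. We treat these cases separately.

In both cases $s=\lceil b^2\rceil$, and $D$ will be bounded by a fixed power of $b$. By the theorem of Dinur and Steurer, we may assume that the value is either $1$ or at most $\delta$, where $bD^2s^2\delta=o(1)$. Since $\rho\le\kappa b$,

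$$\rho\,(3/s+4D^2s^2\delta)=o(1). \tag{3.6}$$

*Case A: $q\ge N^{6/\varepsilon}$.* Set

$$D=\lceil b^{64/\varepsilon^3}\rceil,\quad k=(1-2\varepsilon)\ln D,\quad t_1=\Big\lfloor\frac{(1-\varepsilon)a}{\ln D}\Big\rfloor,\quad t_2=\Big\lfloor\frac{(1-\varepsilon)b}{\ln D}\Big\rfloor .$$

Then $k\ge32\varepsilon^{-3}\ln t_j$ for $j=1,2$, and $k^3/t_1\to0$. Apply Lemma 3.2 with $K\ge D^2s^2$, and take

$$P=Q(\mathcal H_{t_1})\subseteq P_1,\qquad Y=Q(\mathcal H_{t_2}).$$

The numbers of rows are at most $4N^4e^{(1-\varepsilon)a}\le q$ and $4N^4e^{(1-\varepsilon)b}\le r$. Repeat rows to obtain equality. If the value is $1$, Lemma 3.3(i) gives (Y).

Suppose that the value is at most $\delta$. Take $(p,y)\in P\times Y$, apply Lemma 3.3(ii), and fix a good test $T$. Let $(t,f_i)$ stand for either $(t_1,\tilde p_i^T)$ or $(t_2,\tilde y_i^T/\gamma)$. For both choices,

$$\sum_{\tau=1}^t\max_if_i(h^{-1}(\tau))\le1\qquad(h\in\mathcal H_t). \tag{3.7}$$

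We claim that (3.1) fails for at most $D^{1-\varepsilon}$ of the vectors $f_i$. Assume the contrary and fix $\tau$. Let $Z$ count the indices $i$ with $f_i(h^{-1}(\tau))\ge(1+\varepsilon)/t$. For a uniformly random map $h$ these events are independent, because the sets $J_i$ are disjoint. So $Z$ has mean $m\ge D^{1-\varepsilon}e^{-k}=D^\varepsilon$ and variance at most $m$.

Now draw $h$ from the distribution given by Lemma 3.2 for $J=\bigcup_iJ_i$. The quantity $(Z-m)^2$ is a sum of $D^2$ products of two centered indicators. Each product is bounded by $1$ in absolute value. It depends on a pair of sums covered by that lemma, since $s^2\tilde p_i^T$ and $s^2\tilde y_i^T$ have integer entries at most $s^2$. Hence $\mathbb E(Z-m)^2\le m+2$, and

$$\Pr[Z=0]\le(m+2)/m^2=o(1).$$

Every term of the sum in (3.7) then has expectation greater than $1/t$. This is impossible, and the claim follows.

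Consider an index $i$ for which (3.1) holds for both choices. Lemma 3.1 supplies $\theta_1,\theta_2$ and two exceptional sets. Outside their union, apply Lemma 2.1(iii) to

$$x_\sigma=\theta_1\tilde p^T_{i\sigma},\qquad z_\sigma=\theta_2\tilde y^T_{i\sigma}/\gamma,$$

with the parameters $a'=(1-\varepsilon)t_1k$ and $b'=(1-\varepsilon)t_2k$. On the union, use the bounds $2/t_1$ and $2/t_2$ for the entries. This gives

$$\frac1\gamma\sum_\ell\tilde p_{v_i\ell}\tilde y_{v_i\ell}\le\frac1\gamma\langle\tilde p_i^T,\tilde y_i^T\rangle\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac1{\rho(a',b')}+\frac{8k^2}{t_1t_2}.$$

Both $a'/a$ and $b'/b$ tend to $(1-\varepsilon)^2(1-2\varepsilon)$. Also $\rho=O(kt_2)$, so the last term is $o(1/\rho)$. By monotonicity and homogeneity, the right-hand side is at most $(1+O(\varepsilon))/\rho$.

The remaining pairs $(T,i)$ form a fraction of at most $2D^{-\varepsilon}+4D^2s^2\delta$, and each contributes at most $1$ to the average (3.3). Using $\rho D^{-\varepsilon}=o(1)$ and (3.6), we obtain

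$$\rho R(p,y)\le(1+O(\varepsilon))\gamma+o(1). \tag{3.8}$$

*Case B: $a\le b^\varepsilon$.* Set $D=\lceil b\rceil$ and $t=\lfloor(1-\varepsilon)b/\ln D\rfloor$. By Lemma 2.1(i),

$$\rho\le\rho(b^\varepsilon,b)\le(1+O(\varepsilon))\,t,\qquad\rho=o(D). \tag{3.9}$$

Let $\mathcal H$ be the Carter–Wegman family [1]. It consists of at most $4N^2$ maps $\Sigma\to[t]$, and two distinct labels have the same image with probability at most $1/t$. Take $P=P_1$ and $Y=Q(\mathcal H)$. There are one price row and at most $16N^5e^{(1-\varepsilon)b}\le r$ resource rows, and we repeat rows as before. Value $1$ again gives (Y).

Suppose that the value is at most $\delta$. Take $(p,y)\in P\times Y$, apply Lemma 3.3(ii), and fix a good test. Put $f=\sum_i\tilde y_i^T$ and $H=\{\sigma:f_\sigma>\gamma/t\}$. Each entry of $f$ comes from a single $i$, and a maximum is at least an average. So (3.5) for $\tilde y/\gamma$ gives

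$$\gamma\ge\sum_{\sigma\in H}\frac{f_\sigma}{|H\cap h^{-1}(h(\sigma))|}\qquad(h\in\mathcal H).$$

Averaging over $h$ and using Jensen's inequality, we get $\gamma\ge f(H)/(1+|H|/t)$. Equivalently, $\sum_\sigma(f_\sigma-\gamma/t)_+\le\gamma$. The function $x\mapsto(x-\gamma/t)_+$ is superadditive on $\mathbb R_+$, and therefore

$$\sum_{i,\ell}(\tilde y_{v_i\ell}-\gamma/t)_+\le\gamma .$$

For every good we have $\tilde p_{v\ell}\tilde y_{v\ell}\le\gamma\tilde p_{v\ell}/t+(\tilde y_{v\ell}-\gamma/t)_+$. Since $\tilde p\in P_1$, averaging yields

$$R(\tilde p,\tilde y)\le\gamma/t+\gamma/D+4D^2s^2\delta .$$

Together with (3.6) and (3.9), this proves (3.8) in Case B.

Finally, $\gamma=1-U(y)+1/s\le2$. Thus (3.8) gives $U(y)+\rho R(p,y)\le1+O(\varepsilon)+o(1)$, which is (N) when $\varepsilon$ is small and $N$ is large. Both constructions take time polynomial in $r$. This is polynomial in $N$ in (i) and quasi-polynomial in (ii). □

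**Corollary 3.5.** *Let $q(r)$ be as in Theorem 3.4(i), and assume P ≠ NP.*

*(i) For no $\eta>0$ can $R^*$ be approximated in polynomial time within $(1-\eta)\rho_{q,r}$ for all large $r$.*

*(ii) If $u,v\ge0$ and $u+v>1$, no polynomial algorithm achieves (1.4) for all feasible problems (CP) with large $r$ and utilities as in Theorem 3.4.*

*The same holds for every $q(r)$ allowed in Theorem 3.4, unless NP has deterministic quasi-polynomial algorithms.*

*Proof.* Case (Y) gives $R^*\ge1$, and case (N) gives $R^*\le(1+\eta)/\rho$. This proves (i).

For (ii), we may take $u,v$ rational. Choose $\eta<u+v-1$, $L=1$ and $M=2$. In case (Y), the algorithm must return a point of $P\times Y$ with $U(y)+\rho\langle p,y\rangle\ge u+v$. In case (N), this expression is at most $1+\eta$ everywhere. Running the algorithm for its allotted time and checking the output distinguishes the two cases. □

## 4. Consequences for related problems

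The first consequence concerns a basic case of concave minimization.

**Corollary 4.1.** *For $w>0$ and $Y$ as in (1.1), the maximum of $\sum_jw_jy_j^2$ over $Y$ can be approximated within $(\kappa+o(1))\ln r$ in deterministic polynomial time. For each fixed $\eta\in(0,\kappa)$, approximation within $(\kappa-\eta)\ln r$ for large $r$ is NP-hard.*

*Proof.* For $p,y\in Y$, the sum $\sum w_jp_jy_j$ is at most the larger of $\sum w_jp_j^2$ and $\sum w_jy_j^2$. So the problem is equivalent to (RP) with $P=\operatorname{diag}(w)Y$, and Theorem 2.4(i) applies. For $q=r$, Case A of Theorem 3.4 produces instances of exactly this form. □

The second consequence concerns the two-stage robust covering problem

$$z^*=\min_{x\ge0}\Big\{\langle c,x\rangle+\max_{p\in P}\ \min_{v\ge0}\{\langle d,v\rangle:Fx+Gv\ge p\}\Big\}. \tag{4.1}$$

Here $P$ is as in (1.1) and represents uncertain demands. We assume rational data with $c,F,G\ge0$ and $d>0$, and that $G$ has $r$ columns and no zero row. An *affine policy* restricts $v$ to be an affine function of $p$, and the best such policy can be found by linear programming. Its known guarantees are $O(\ln r/\ln\ln r)$ for $q=1$ [4] and (1.2) in general [3]. The policy below follows the construction in [3].

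**Theorem 4.2.** *Under these assumptions, the best affine policy costs at most $\alpha z^*$, where $\alpha=(1+o(1))\rho_{q,r}$. Under the assumptions of Corollary 3.5, no polynomial algorithm approximates $z^*$ within $(1-\eta)\rho_{q,r}$ for a fixed $\eta>0$ and all large $r$.*

*Proof.* Let $x^*$ be a rational optimal solution, $f=Fx^*$ and $Y=\{y\ge0:G^Ty\le d\}$. By duality, the second-stage cost is

$$C=\max\{\langle p-f,y\rangle:p\in P,\ y\in Y\}\ge0 .$$

Put $w_j=(\hat p_j-c_1f_j)_+\hat y_j$, and let $\beta$ be the corresponding value of the linear program in (2.4).

We claim that $\beta\le\alpha C$. Vectors supported on one coordinate show that $C\ge w_j$ for every $j$, so we may assume $\max_jw_j<\beta/\rho$. Take $\xi$ from Lemma 2.2 and set $\xi_j=0$ wherever $w_j=0$. The vectors $p_j=\hat p_j\xi_j/c_1$ and $y_j=\hat y_j\xi_j/c_2$ give

$$C\ge\frac1{c_1c_2}\sum_j(\hat p_j\xi_j-c_1f_j)\hat y_j\xi_j\ge\frac{\langle w,\xi\rangle}{c_1c_2}\ge\frac\beta\alpha .$$

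The dual of the linear program, written in the original units, provides $\pi\ge0$ and $v^0\ge0$ with

$$\hat p_j\pi_j+\hat y_j(Gv^0)_j\ge w_j\quad\text{for all }j,\qquad\max_{p\in P}\langle\pi,p\rangle+\langle d,v^0\rangle\le\beta .$$

Duality also provides $v^j\ge0$ with $Gv^j\ge e_j$ and $\langle d,v^j\rangle=\hat y_j$. Take

$$x=c_1x^*,\qquad v(p)=v^0+\sum_j\frac{\pi_jp_j}{\hat y_j}\,v^j .$$

Demand $j$ is covered if $c_1f_j+(Gv^0)_j+\pi_jp_j/\hat y_j\ge p_j$. This holds at $p_j=0$ and at $p_j=\hat p_j$, hence between them. By (2.3), the total cost is at most $c_1\langle c,x^*\rangle+\beta\le\alpha z^*$.

For the hardness statement, take $F=0$, $G=B^T$ and $d=\mathbf 1$ in the instances of Theorem 3.4. Their upper bounds on $y$ follow from the rows of $B$, so $z^*=R^*$. □

## 5. Conclusion

For the consumer problem with packing constraints and nonnegative concave utility, one linear program, one rounding and one convex program reach the line $u+v=1$ in (1.4) asymptotically. Unless P = NP, no polynomial algorithm goes beyond this line when $q=1$ or $r^c\le q\le r$. For the intermediate values of $q$, our proof of the exact constant uses a quasi-polynomial reduction, and we do not know whether P ≠ NP suffices there. Constraints with negative coefficients or positive lower bounds are not covered by the algorithm.
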